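\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HF}{\mathrm{HF}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\Step}{\textnormal{\textsc{Step}}}

\title{Descent Accelerated via Bi-fidelity Extrapolation,\\ with a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-fidelity methods use a cheap low-fidelity (LF) model to save evaluations of an expensive high-fidelity (HF) objective. Suppose that the objective $f:\R^D\to\R$ is $L$-smooth, has initial gap $\Delta$, and differs from a multiple of its LF model by a $W$-Lipschitz function. Cheng, Doostan and Becker proved that a surrogate line search then reaches $\|\nabla f\|^2\le\epsilon$ in $O(T)$ iterations, where $T=L\Delta/\epsilon$. This is also the rate of gradient descent. We show that, when only HF work is charged, the optimal number of HF gradients is of order
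\[
T\exp\bigl(-\Theta(\sqrt{\epsilon\ln T}/W)\bigr),
\]
and that the optimal number of HF function values is $D$ times an expression of the same form. The upper bound is attained in every dimension by a deterministic method that extrapolates its own trajectory at all dyadic scales. The lower bound applies to all randomized algorithms, provided that $D\ge T^5$ and that $T$ and $W/\sqrt\epsilon$ exceed an absolute constant. In this range, an LF model improves the worst-case order of the HF cost if and only if $W=o(\sqrt{\epsilon\ln T})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}
\min_{x\in\R^D} f(x),
\end{equation}
where $f=f^\HF$ is a possibly nonconvex high-fidelity (HF) objective with an $L$-Lipschitz gradient. Starting from $x_0$ with $f(x_0)-\inf f\le\Delta$, we seek an \emph{$\epsilon$-stationary point}, meaning a point with $\|\nabla f(x)\|^2\le\epsilon$. Evaluating $f$ is expensive, and its gradient may have to be estimated from values. We also have a low-fidelity (LF) model $f^\LF$ and a scalar $\rho$ for which the discrepancy
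\begin{equation}
d=f-h,\qquad h=\rho f^\LF,
\end{equation}
is $W$-Lipschitz. All bounds below are expressed through
\begin{equation}
T=\frac{L\Delta}{\epsilon}\qquad\text{and}\qquad Z=\frac{\sqrt{\epsilon\ln T}}{W}.
\end{equation}

This is the setting of Cheng, Doostan and Becker \cite{CDB}. They interpolate $d$ along the negative gradient and backtrack on the resulting surrogate. Their main theorem \cite[Theorem~2.4]{CDB} gives $O(T)$ iterations. Their count of HF values \cite[Remark~2.5]{CDB} is $O(WL^2/\epsilon^2+DL/\epsilon)$, with the gap and line search parameters suppressed and LF evaluations not charged. Finite-difference gradient descent uses $O(T)$ iterations and $O(DT)$ values with no LF model. It is therefore natural to ask whether a Lipschitz discrepancy can lower the worst-case cost at all, outside the easy case in which $W$ is below the target gradient norm.

It can, and we determine the size of the saving. Let $K^*_\epsilon$ be the minimax number of HF value-and-gradient calls, and let $N^*_\epsilon$ be the minimax number of HF calls when only values are available. We prove that
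\begin{equation}\label{eq:main}
c\,Te^{-CZ}\le K^*_\epsilon\le C\,Te^{-cZ},
\qquad
c\,DTe^{-CZ}\le N^*_\epsilon\le C\,DTe^{-cZ}
\end{equation}
for absolute constants $c,C>0$, whenever $T\ge C$, $W\ge C\sqrt\epsilon$ and $D\ge T^5$.

\subsection{Related Work}

\paragraph{Zeroth-Order Upper Bounds}
Random directions \cite{NS} and stochastic subspace descent \cite{KBDT} find an $\epsilon$-stationary point with $O(DT)$ values. The BF-SSD method of \cite{CDB} adds a bi-fidelity line search to the latter, and its bi-fidelity analysis concerns full gradients. We know of no earlier bound of order $o(T)$ gradients or $o(DT)$ values, uniform in the dimension, when $W$ is a large multiple of $\sqrt\epsilon$.

\paragraph{Optimization with a Cheap Model}
Chayti and Karimireddy \cite{CK} and Woodworth, Mishchenko and Bach \cite{WMB} obtain savings from an auxiliary function whose Hessian is close to that of the objective. Chayti, Mirrokni and Jaggi \cite{CMJ} exploit slow variation of the unknown part of a gradient. These gains come from the smoothness of $d$. Here $d$ need not even be differentiable.

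\paragraph{Lower Bounds}
Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that $\Omega(T)$ gradients are necessary on the class of smooth functions. For functions that are also $W$-Lipschitz, Xia and Yuan \cite{XY} proved that randomized algorithms need $\Omega(D\min\{T,W^2/\epsilon\})$ exact values in high dimension; see also \cite{PTJ} for deterministic algorithms. With $h=0$, their bound applies to our problem. It reaches order $DT$ only for $W\gtrsim\sqrt{\epsilon T}$, whereas \eqref{eq:main} places the threshold at $\sqrt{\epsilon\ln T}$. Our proof uses the hidden random frame and the radial confinement of \cite{CDHS}. As in \cite{XY}, a gate hides each direction until the preceding one has been located, and value queries are simulated stage by stage as linear measurements. The main new ingredient is the multiscale LF function of Lemma~\ref{lem:E}.

\paragraph{Pattern Moves and Metric Geometry}
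The extrapolation $x,y\mapsto 2y-x$ is the pattern move of Hooke and Jeeves \cite{HJ}. Our analysis is inspired by the fact that an efficient path in Hilbert space cannot bend at every scale. This fact lies behind Bourgain's $\sqrt{\log n}$ distortion bound for binary trees of depth $n$ \cite{Bou}, Matou\v{s}ek's proof of it \cite{Mat}, and Markov convexity \cite{LNP}. We use the idea but no theorem from these papers.

\subsection{Contributions}

\begin{enumerate}
\item Under the assumptions that \cite{CDB} places on the two functions, we give a method that needs $O(Te^{-Z/64})$ HF gradients and values, or $O(DTe^{-Z/64})$ HF values alone (Theorem~\ref{thm:upper}). Each surrogate costs one HF value. This removes both the sampling requirement \cite[Assumption~2.3]{CDB} and the term $WL^2/\epsilon^2$.
\item We prove that every randomized algorithm with $K$ HF gradients and $N$ HF values needs $K+N/D\ge cTe^{-CZ}$, even if it knows the LF model completely (Theorem~\ref{thm:lower}). This covers BF-SSD for every subspace dimension.
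\end{enumerate}

Section~\ref{sec:upper} presents and analyzes the method, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} discusses what remains open. The three lemmas behind the lower bound are proved in the appendices.

\section{Extrapolation on a Bi-fidelity Surrogate}\label{sec:upper}

Vector norms are Euclidean and matrix norms are spectral. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. An \emph{HF operation} is either one value of $f$ or one gradient estimate $v$ with
\begin{equation}\label{eq:v}
\|v-\nabla f(x)\|\le\sqrt\epsilon/10.
\end{equation}
If $f(x)$ is known, forward differences with increment $\sqrt\epsilon/(5L\sqrt D)$ give \eqref{eq:v} from $D$ further values.

\subsection{Algorithm}\label{ssec:algorithm}

A step of size $2\alpha$ begins with a step of size $\alpha$. The method then guesses the second half from the first, with the help of the LF model, and computes the second half recursively only if the guess fails a sufficient-decrease test. The test is more lenient toward steps that were cheap to compute.

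For $j\ge0$, put
\begin{equation}
\alpha_j=\frac{2^j}{L},\qquad
\Gamma_j(x,y)=\frac{f(y)-f(x)}{\alpha_j}+\frac{\|y-x\|^2}{2\alpha_j^2}.
\end{equation}
The method evaluates $f(x_0)$ and runs rounds $n=1,2,\dots$. Round $n$ uses the parameters
\begin{equation}\label{eq:params}
\sigma=\frac{\sqrt{\epsilon/n}}{32W},\qquad
\tau=\frac{\epsilon}{32n},\qquad
a_j=\frac{\epsilon}{16}-j\tau,\qquad
P_j(m)=\frac{\epsilon}{16}(1+\sigma)^j\Bigl(\frac{m}{2^{j+3}}\Bigr)^2
\end{equation}
for $0\le j\le n$. It sets $x_n$ to the point returned by $\Step(n,x_{n-1})$. The procedure $\Step$ returns a point together with a work counter.

\medskip\noindent
\textbf{Procedure $\Step(0,x)$.} Compute $v$ satisfying \eqref{eq:v}. If $\|v\|\le0.9\sqrt\epsilon$, halt the whole method and output $x$. Otherwise evaluate $f$ at $y=x-v/(2L)$ and return $(y,8)$.

\medskip\noindent
\textbf{Procedure $\Step(j+1,x)$.}
\begin{enumerate}
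\item Let $(y,m_1)=\Step(j,x)$ and $\bar z=2y-x$.
\item Using only the LF model, find $\hat z$ with $\tilde\varphi(\hat z)\le\inf\tilde\varphi+\tau\alpha_{j+1}$, where
\begin{equation}\label{eq:surrogate}
\tilde\varphi(z)=h(z)+W\|z-\bar z\|+\frac{\|z-x\|^2}{2\alpha_{j+1}},\qquad z\in\R^D.
\end{equation}
\item Evaluate $f(\hat z)$. If $\Gamma_{j+1}(x,\hat z)+P_{j+1}(m_1+1)\le-a_{j+1}$, return $(\hat z,m_1+1)$.
\item Otherwise let $(z,m_2)=\Step(j,y)$ and return $(z,m_1+m_2)$.
\end{enumerate}
The method does not use $\Delta$.

\subsection{Convergence Results}

The two assumptions are those of \cite[Assumptions~2.1 and~2.2]{CDB}, except that the infimum need not be attained.

\begin{assumption}\label{asp:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{asp:lip}
The function $d=f-\rho f^\LF$ is $W$-Lipschitz.
\end{assumption}

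\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asp:smooth} hold, and let $T\ge1$ and $W\ge\sqrt\epsilon/4$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asp:lip}, the method outputs an $\epsilon$-stationary point after at most
\[
3072\,\frac{L\Delta}{\epsilon}\,
\exp\Bigl(-\frac{\sqrt{\epsilon\ln(L\Delta/\epsilon)}}{64\,W}\Bigr)
\]
HF operations.
\item[(b)] Without Assumption~\ref{asp:lip}, and with arbitrary points $\hat z$ in line~2, it outputs an $\epsilon$-stationary point after at most $1024\,T$ HF operations.
\end{enumerate}
With forward differences, the number of HF values is at most $D$ times these bounds.
\end{theorem}

\begin{remark}
Part (a) requires minimizing a $D$-dimensional surrogate, which can take much more LF work than the one-dimensional search of \cite{CDB}. Part (b) shows that a heuristic search or a wrong value of $W$ still leaves the rate of gradient descent.
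\end{remark}

\begin{remark}
If Assumption~\ref{asp:lip} holds with $W\le\sqrt\epsilon/4$, no HF operation is needed. The function $h+W\|\cdot-x_0\|$ is at least $\inf f-d(x_0)$. Let $\hat z$ minimize it within $\epsilon/(8L)$. Then $f(z)\ge f(\hat z)-2W\|z-\hat z\|-\epsilon/(8L)$ for all $z$. Comparing this with the descent lemma along $-\nabla f(\hat z)$ gives $(\|\nabla f(\hat z)\|-2W)_+^2\le\epsilon/4$, so $\hat z$ is $\epsilon$-stationary.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

In every round we have $\sigma\le1/8$, $a_j\ge\epsilon/32$ and $\tau=32\sigma^2W^2$. The parallelogram law gives, for all $x,y,z$,
\begin{equation}\label{eq:par}
\Gamma_{j+1}(x,z)=\frac{\Gamma_j(x,y)+\Gamma_j(y,z)}2-\frac{\theta^2}{8},
\qquad \theta=\frac{\|z-(2y-x)\|}{\alpha_j}.
\end{equation}
The next lemma rests on a dichotomy. An accepted guess almost halves the work. A rejected guess shows that the trajectory bends, and then the last term of \eqref{eq:par} pays for the factor $1+\sigma$ in the price of work.

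\begin{lemma}\label{lem:invariant}
In the setting of part (a), whenever $\Step(j,x)$ returns $(y,m)$,
\begin{equation}\label{eq:inv}
\Gamma_j(x,y)+P_j(m)\le-a_j.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, the descent lemma, \eqref{eq:v} and $\|v\|>0.9\sqrt\epsilon$ give
\[
\Gamma_0(x,y)\le-\tfrac12\langle\nabla f(x),v\rangle+\tfrac14\|v\|^2
\le-\tfrac14\|v\|^2+\tfrac1{20}\sqrt\epsilon\,\|v\|
\le-\tfrac\epsilon8=-a_0-P_0(8).
\]

At level $j+1$, a return in line~3 satisfies \eqref{eq:inv} by the test. Consider a return in line~4, and put $\bar P=(P_j(m_1)+P_j(m_2))/2$. The induction hypothesis and \eqref{eq:par} give
\begin{equation}\label{eq:honest}
\Gamma_{j+1}(x,z)\le-a_j-\bar P-\theta^2/8.
\end{equation}
By Assumption~\ref{asp:lip}, every $u\in\R^D$ satisfies
\begin{equation}\label{eq:sandwich}
0\le\tilde\varphi(u)+d(\bar z)-f(u)-\frac{\|u-x\|^2}{2\alpha_{j+1}}\le2W\|u-\bar z\|.
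\end{equation}
In particular, $\tilde\varphi$ is bounded below, so line~2 is well defined. Apply the left inequality at $\hat z$ and the right one at $z$. Since $\tilde\varphi(\hat z)\le\tilde\varphi(z)+\tau\alpha_{j+1}$, we obtain
\begin{equation}\label{eq:guess}
\Gamma_{j+1}(x,\hat z)\le\Gamma_{j+1}(x,z)+W\theta+\tau\le-a_{j+1}-\bar P+W\theta.
\end{equation}
All counters are at least $8$, so
\[
P_{j+1}(m_1+1)\le\tfrac14(9/8)^3P_j(m_1)\le\tfrac34\bar P.
\]
The failed test therefore gives $\Gamma_{j+1}(x,\hat z)>-a_{j+1}-\frac34\bar P$. With \eqref{eq:guess}, this yields $\bar P\le4W\theta$. Finally, convexity of the square gives $P_{j+1}(m_1+m_2)\le(1+\sigma)\bar P$. Hence \eqref{eq:honest} implies
\[
\Gamma_{j+1}(x,z)+P_{j+1}(m_1+m_2)
\le-a_j+4\sigma W\theta-\theta^2/8
\le-a_j+32\sigma^2W^2=-a_{j+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Any output is $\epsilon$-stationary by \eqref{eq:v}. By induction, a call that returns the counter $m$ has used at most $m-1$ HF operations.

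(a) By Lemma~\ref{lem:invariant}, every completed call decreases $f$. Thus every call starts at a point with $f(x)\le f(x_0)$, and $\Gamma_j(x,y)\ge-\Delta/\alpha_j=-\epsilon T2^{-j}$. Inserting this in \eqref{eq:inv} shows that a completed call at level $j$ satisfies
\begin{equation}\label{eq:counter}
2^j\le32T,\qquad m\le32\sqrt T\,\Bigl(\frac2{1+\sigma}\Bigr)^{j/2}.
\end{equation}
The method therefore halts in a round $n\le\bar n:=\log_2(64T)$. Put
\[
\bar\sigma=\frac{\sqrt{\epsilon/\bar n}}{32W},\qquad
\omega=\sqrt{\frac2{1+\bar\sigma}}\ge\frac43.
\]
Every round has $\sigma\ge\bar\sigma$, so a completed round $n$ costs at most $32\sqrt T\omega^n$.

When the method halts, one call is open at each level. The open call at level $j+1$ has completed at most one call at level $j$ and at most one test. Including the last gradient estimate and the initial value $f(x_0)$, the final round $n$ costs at most
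\[
2+32\sqrt T\sum_{j<n}\omega^j\le96\sqrt T\,\omega^n.
\]
Summing over the rounds gives at most
\[
384\sqrt T\,\omega^{\bar n}=3072\,T(1+\bar\sigma)^{-\bar n/2}
\]
operations. Since $\ln(1+\bar\sigma)\ge\frac{15}{16}\bar\sigma$ and $\frac{15}{16}\sqrt{\bar n}\ge\sqrt{\ln T}$, we have $\frac{\bar n}2\ln(1+\bar\sigma)\ge Z/64$.

(b) The base case of Lemma~\ref{lem:invariant}, the test and \eqref{eq:par} give $\Gamma_j(x,y)\le-a_j$ for every completed call, whatever the points $\hat z$ are. So the method again halts in a round $n\le\bar n$. Every counter at level $j$ is at most $2^{j+3}$. The same accounting gives at most $\sum_{n\le\bar n}2^{n+3}\le1024\,T$ operations.

In both parts, $f(x)$ is already known whenever a gradient is estimated at $x$. Each operation thus costs at most $D$ values.
\end{proof}

\subsection{Examples of Low-Fidelity Functions}

\paragraph{Convex Model}
If $h$ is convex, then \eqref{eq:surrogate} is strongly convex. Line~2 is then a convex problem even though $f$ may be nonconvex.

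\paragraph{No Model}
If $f$ itself is $W$-Lipschitz, take $h=0$. The minimizer of \eqref{eq:surrogate} is obtained by moving from $x$ toward $\bar z$ through the distance $\min\{\alpha_{j+1}W,\|\bar z-x\|\}$. For fixed $L$, $W$ and $\epsilon$, the cost of this explicit method is sublinear in $\Delta$. Consequently, the factor $\min\{T,W^2/\epsilon\}$ in the exact-value lower bound of \cite{XY} cannot be replaced by $T$ in general.

\paragraph{Arbitrary Model}
By \eqref{eq:sandwich}, every $z$ with $\tilde\varphi(z)\le\tilde\varphi(x)$ satisfies $\|z-x\|^2\le2\alpha_{j+1}(\Delta+2W\|x-\bar z\|)$. On a ball of radius $r$ about $x$, the function $h$ is $(\sqrt{2L\Delta}+Lr+W)$-Lipschitz. Given a bound $\Delta$, a grid search therefore implements line~2 with finitely many LF values, although their number may be exponential in $D$.

\section{A Matching Lower Bound}\label{sec:lower}

An algorithm is now given $D,L,\Delta,W,\epsilon$ and the entire function $h$, and we take $x_0=0$. A \emph{value call} returns $f$ at a chosen point, and a \emph{gradient call} returns both $f$ and $\nabla f$. Replies are exact. The calls and the output are arbitrary measurable functions of the earlier replies and of a random seed.

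\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $T\ge C$, $W\ge C\sqrt\epsilon$ and $D\ge T^5$. Suppose that an algorithm makes at most $K$ gradient calls and $N$ value calls. Suppose also that it outputs an $\epsilon$-stationary point with probability at least $1/2$ for every pair satisfying Assumptions~\ref{asp:smooth} and~\ref{asp:lip} in which $f$ attains its minimum. Then
\[
K+\frac ND\ge c\,Te^{-CZ}.
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}.

\subsection{The Hard Pair}

The hard objective has two groups of variables. The LF model drives the first group $y$ along a chain of $M$ coordinates. The discrepancy ties the second group $x$ to a hidden rotation of $y$, with a force of size $O(\kappa)$. The difficulty is to keep the LF gradient large until the end of the current chain segment, without letting it overcome this weak tie. Properties (E3) and (E2) below express these two requirements. We write $y_B$ for the restriction of $y$ to an index set $B$, and $y_{\ge m}=(y_m,\dots,y_M)$, which is empty for $m=M+1$.

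\begin{lemma}[proof in Appendix~\ref{app:E}]\label{lem:E}
Let $\kappa\ge1$ and $0<\gamma\le1/50$, and let $M,S\ge1$ be integers with
\begin{equation}\label{eq:cond}
\kappa^2S^2\ge\ln(17\cdot2^SM).
\end{equation}
Put $Y=17\cdot2^SM\kappa$. There is a coercive function $E:\R^M\to\R$ with a $3$-Lipschitz gradient such that, for all $y$:
\begin{enumerate}
\item[(E1)] $E(0)-\inf E\le2^{S+1}M$ and $\|y\|\le Y\sqrt M+\|\nabla E(y)\|$.
\item[(E2)] For every $B\subseteq\{1,\dots,M\}$,
\[
\sum_{i\in B}y_i\,\partial_iE(y)\ge-96\gamma\|y_B\|\min\{\kappa,\|y_B\|\}.
\]
\item[(E3)] If $\|\nabla E(y)\|\le\gamma/20$, there is $m\in\{1,\dots,M+1\}$ such that
\[
\|y_{\ge m}\|\le\tfrac14,\qquad
y_{m-1}\ge\tfrac72\ \text{ if }m\ge2,\qquad
\partial_mE(y)\le0\ \text{ if }m\le M.
\]
\end{enumerate}
\end{lemma}

Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Let $0<\zeta\le\eta\le1$ and $C_2\ge1$ be constants to be chosen, and put
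\[
\delta=\zeta/\sqrt M,\qquad R=C_2Y\sqrt M.
\]
Assume $D\ge8M$. The variables are $(y,x)\in\R^M\times\R^{D-M}$. Let $U$ have orthonormal columns $u_1,\dots,u_M\in\R^{D-M}$, and write
\[
w_i=\langle u_i,x\rangle,\qquad w_0=3,\qquad
x^{(i)}=x-\sum_{1\le j<i}w_ju_j,\qquad
\chi_i=\chi\Bigl(\frac{400w_i^2}{y_i^2+\delta^2}\Bigr).
\]
Define
\begin{align}
Q(y,x)&=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_{i=1}^M(1-\chi_i)y_iw_i,\label{eq:Q}\\
\Psi(x)&=\sum_{i=1}^Mw_i\,\chi(3-w_{i-1})\,\chi(\|x^{(i)}\|^2).\label{eq:Psi}
\end{align}
The function $Q$ is $\frac12\|x-Uy\|^2$, modified so that it does not depend on $u_i$ while $w_i$ is small. By Cauchy--Schwarz,
\begin{equation}\label{eq:Qrange}
0\le2Q\le(\|x\|+\|y\|)^2.
\end{equation}
The $i$th summand of $\Psi$ is supported in the closed set
\[
\mathcal A_i=\{x:\ w_{i-1}\ge2,\ \|x^{(i)}\|\le1\}.
\]
These sets are disjoint, because $x\in\mathcal A_i$ forces $|w_j|\le1$ for all $j\ge i$.

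Finally, let $\Pi(x)=x\,\chi(\|x\|^2/(16R^2))$. This map is the identity for $\|x\|\le2R$, and $\|\Pi(x)\|\le4R$ everywhere. The unscaled hard objective is $F_U=h_0+d_U$, where
\begin{equation}\label{eq:pair}
\begin{aligned}
h_0(y,x)&=E(y)+\tfrac12(\|x\|-R)_+^2,\\
d_U(y,x)&=\kappa\sqrt{\kappa^2+2Q(y,\Pi(x))}-\eta\Psi(\Pi(x)).
\end{aligned}
\end{equation}
The LF model $h_0$ does not depend on $U$.

\begin{lemma}[proof in Appendix~\ref{app:F}]\label{lem:F}
There are absolute constants $\gamma,\eta,\zeta,C_1,C_2$ such that, for every $U$:
\begin{enumerate}
\item[(F1)] $\nabla F_U$ is $C_1$-Lipschitz, $d_U$ is $C_1\kappa$-Lipschitz, $F_U$ attains its minimum, and $F_U(0)-\min F_U\le C_12^SM$.
\item[(F2)] If $\|\nabla F_U(y,x)\|\le\zeta$, then $\langle u_M,\Pi(x)\rangle\ge3$.
\end{enumerate}
\end{lemma}

\begin{lemma}[proof in Appendix~\ref{app:info}]\label{lem:info}
Let $U$ be Haar distributed and $J=\lfloor D/8\rfloor$. If an algorithm makes at most $K$ gradient calls and $N$ value calls to $F_U$, and $K+N/J\le M-2$, then its output $(y,x)$ satisfies
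\[
\mathbb P\bigl(\langle u_M,\Pi(x)\rangle\ge3\bigr)\le CDM^2\exp(-cD\delta^2/R^2).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $c_1=\zeta/C_1$, enlarging $C_1$ if necessary so that $17c_1^2\le1$. Choose
\[
\kappa=\min\Bigl\{\frac{c_1W}{\sqrt\epsilon},\sqrt{\ln T}\Bigr\},\qquad
S=\Bigl\lceil\frac{\sqrt{\ln T}}\kappa\Bigr\rceil,\qquad
M=\lfloor c_1^2T2^{-S}\rfloor.
\]
If the constant $C$ in the theorem is large, then $\kappa\ge1$, and so $S\le1+\sqrt{\ln T}$, $M\ge4$ and $D\ge8M$. We also have $S\le1+Z/c_1$. Condition \eqref{eq:cond} holds because $17\cdot2^SM\le T$.

Put $a=\sqrt\epsilon/\zeta$ and $\ell=C_1a/L$, and define
\[
f(\xi)=a\ell F_U(\xi/\ell),\qquad f^\LF(\xi)=a\ell h_0(\xi/\ell),\qquad\rho=1.
\]
By (F1), $\nabla f$ is $L$-Lipschitz and the discrepancy has Lipschitz constant at most $aC_1\kappa\le W$. The initial gap is at most $\epsilon2^SM/(c_1^2L)\le\Delta$. Moreover, $\xi$ is $\epsilon$-stationary exactly when $\|\nabla F_U(\xi/\ell)\|\le\zeta$.

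Suppose that $K+N/J\le M-2$. We have $R/\delta=C_2YM/\zeta\le CT^2\sqrt{\ln T}$ and $M\le T\le D^{1/5}$. By (F2) and Lemma~\ref{lem:info}, the success probability averaged over $U$ is at most
\[
CD^2\exp(-cD^{1/5}/\ln D).
\]
For large $T$ this is below $1/2$, a contradiction. Since $J\ge D/16$, we conclude that
\[
K+\frac ND\ge\frac{M-2}{16}\ge c\,T2^{-S}\ge\frac c2\,Te^{-Z/c_1}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A $W$-Lipschitz discrepancy reduces the worst-case HF cost of finding a stationary point by a factor of order $\exp(\Theta(\sqrt{\epsilon\ln T}/W))$. For fixed large $W/\sqrt\epsilon$, this factor eventually exceeds every power of $\ln T$ and stays below every positive power of $T$. For $W\gtrsim\sqrt{\epsilon\ln T}$ it is bounded. In high dimension, a larger worst-case gain therefore requires a stronger relation between the two models.

The constants in the two exponents of \eqref{eq:main} differ. We have not optimized them and make no claim about practical speed. The lower bound does not cover small dimensions or $W$ close to $\sqrt\epsilon$. We also leave open how much of the saving survives for a nonconvex LF model when LF evaluations are charged.

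\appendix

\section{Proof of Lemma~\ref{lem:E}}\label{app:E}

\paragraph{Construction}
For $p\in\R^M$, $1\le m\le M+1$ and $0\le q\le S+1$, let
\[
t_m(p)=\sqrt{\kappa^2+\|p_{\ge m}\|^2},\qquad
\lambda_q=\frac{2^{q+3}}\kappa,\qquad
G_q(p)=\min_{1\le m\le M+1}\{\lambda_qm+t_m(p)\}.
\]
Thus $t_1\ge\dots\ge t_{M+1}=\kappa$. For $0\le s\le S$, put
\[
H_s=6G_s+G_{s+1}+2\sum_{q=s+2}^{S+1}G_q,\qquad H=\kappa\min_{0\le s\le S}H_s.
\]
We take $E$ to be the Moreau envelope
\begin{equation}\label{eq:E}
E(y)=\min_{p\in[0,Y]^M}\Bigl\{\tfrac12\|p-y\|^2-\gamma H(p)\Bigr\}.
\end{equation}
The motivation is as follows. A generalized gradient of one function $\kappa G_q$ can be spread over about $\ln(Y/\kappa)$ dyadic scales, and its norm is then only about $\kappa/\sqrt{\ln(Y/\kappa)}$. Adding $S$ such functions restores a constant norm and costs a factor $2^S$ in the gap. The minimum over $s$ prevents many of them from acting at the same scale, which would violate (E2).

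\paragraph{Active Pieces}
The function $H$ is the minimum of finitely many smooth \emph{pieces}
\[
\kappa\sum_{q=s}^{S+1}\beta_q\bigl(\lambda_qm_q+t_{m_q}(p)\bigr),
\qquad(\beta_s,\dots,\beta_{S+1})=(6,1,2,\dots,2),
\]
indexed by $s$ and $m_s,\dots,m_{S+1}$. A piece is \emph{active} at $p$ if it equals $H(p)$. Equivalently, $s$ minimizes $H_s(p)$ and each $m_q$ attains the minimum in $G_q(p)$. Let $\mathcal G(p)$ be the convex hull of the gradients of the active pieces.

Fix $p$ and put $r_q=2G_q-G_{q+1}$ for $0\le q\le S$. If $m$ attains $G_q$, then using $m$ as a candidate in $G_{q+1}$ and in $G_{q-1}$ gives
\begin{equation}\label{eq:interlace}
t_m\le r_q\quad(q\le S),\qquad r_{q-1}\le t_m\quad(q\ge1).
\end{equation}
In particular, $\kappa\le r_0\le\dots\le r_S$. Comparing $m$ with the candidate $M+1$ gives
\begin{equation}\label{eq:tY}
t_m\le\kappa+\lambda_{S+1}M\le Y.
\end{equation}
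The weights were chosen so that, for $s<S$,
\begin{equation}\label{eq:diff}
H_s-H_{s+1}=6G_s-5G_{s+1}+G_{s+2}=3r_s-r_{s+1}.
\end{equation}
If $s$ minimizes $H_s$ and $s<k\le S$, then summing \eqref{eq:diff} gives
\[
0\ge H_s-H_k=r_s+2\sum_{q=s}^{k-1}r_q-r_k.
\]
Hence
\begin{equation}\label{eq:double}
r_k\ge2r_{k-1}\qquad(s<k\le S).
\end{equation}
By \eqref{eq:interlace} and \eqref{eq:double}, an active piece satisfies $t_{m_{q+2}}\ge r_{q+1}\ge2r_q\ge2t_{m_q}$ for $s\le q\le S-1$. Also $t_{m_q}\ge t_i$ whenever $m_q\le i$. Summing a geometric series over each parity of $q$ and using $\beta_q\le6$, we get
\begin{equation}\label{eq:pi}
\pi_i:=\kappa\sum_{q:\,m_q\le i}\frac{\beta_q}{t_{m_q}}\le\frac{24\kappa}{t_i}\le24
\qquad(1\le i\le M+1).
\end{equation}
The $i$th partial derivative of the piece is $\pi_ip_i$. After averaging, every $g\in\mathcal G(p)$ has the form $g_i=\pi_ip_i$ with $0\le\pi_i\le24\kappa/t_i$. If $p_i=Y$, then \eqref{eq:tY} excludes $m_q\le i$. Therefore
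\begin{equation}\label{eq:boundary}
g_i=0\quad\text{whenever }p_i\in\{0,Y\}.
\end{equation}

\paragraph{Smoothness}
Since $\nabla^2t_m\preceq I/t_m$, the case $i=M+1$ of \eqref{eq:pi} shows that every piece active at $p$ has Hessian at most $24I$ there. Near $p$, the function $H$ is the minimum of these pieces, and their Hessians are at most $25I$. So $H-\frac{25}2\|\cdot\|^2$ is locally concave, and hence concave.

Let $\psi$ equal $\frac12\|\cdot\|^2-\gamma H$ on $[0,Y]^M$ and $+\infty$ elsewhere. It is $\frac12$-strongly convex, and $E(y)=\frac12\|y\|^2-\psi^*(y)$. Thus the minimizer $p=\nabla\psi^*(y)$ in \eqref{eq:E} is $2$-Lipschitz in $y$, and $\nabla E(y)=y-p$ is $3$-Lipschitz. The optimality condition reads
\begin{equation}\label{eq:opt}
\nabla E(y)=y-p=-\gamma g+\nu,
\end{equation}
where $g\in\mathcal G(p)$ and $\nu$ is normal to the box at $p$. That is, $\nu_i\le0$ if $p_i=0$, $\nu_i\ge0$ if $p_i=Y$, and $\nu_i=0$ otherwise. By \eqref{eq:boundary}, $g$ and $\nu$ have disjoint supports. Coercivity is clear from \eqref{eq:E}.

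\paragraph{Proof of (E1)}
For every $s$ we have $\sum_q\beta_q\lambda_q=8\lambda_S$. Also $\sum_q\beta_q\ge7$, with equality for $s=S$. Hence
\[
\kappa(8\lambda_S+7\kappa)\le H\le\kappa\bigl(8\lambda_S(M+1)+7\kappa\bigr).
\]
It follows that $E(0)-\inf E\le\gamma(\sup H-H(0))\le64\gamma2^SM\le2^{S+1}M$. The second claim follows from $y=p+\nabla E(y)$.

\paragraph{Proof of (E2)}
If $p_i\in\{0,Y\}$, then $y_i\partial_iE=(p_i+\nu_i)\nu_i\ge0$. Let $B'$ consist of the other indices in $B$. For these, $y_i=(1-\gamma\pi_i)p_i\in[p_i/2,p_i]$, and so
\[
\sum_{i\in B}y_i\partial_iE\ge-24\gamma\sum_{i\in B'}\frac{\kappa p_i^2}{t_i}.
\]
The last sum is at most $\|p_{B'}\|^2$, because $t_i\ge\kappa$. It is also at most $2\kappa\|p_{B'}\|$: with $b_i=\|p_{B'\cap[i,M]}\|\le t_i$, we have $p_i^2/t_i\le2(b_i-b_{i+1})$ for $i\in B'$. Now use $\|p_{B'}\|\le2\|y_B\|$.

\paragraph{Proof of (E3)}
By \eqref{eq:opt}, $\|g\|\le1/20$ and $\|y-p\|\le1/1000$. Let $s$ be the largest minimizer of $H_s(p)$.

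Suppose first that $s=0$. Set $\xi_i=p_i/t_i$ if $t_i\le Y$, and $\xi_i=0$ otherwise. By \eqref{eq:cond},
\[
\|\xi\|^2=\sum_{i\le M:\,t_i\le Y}\Bigl(1-\frac{t_{i+1}^2}{t_i^2}\Bigr)
\le2\ln\frac Y\kappa\le2\kappa^2S^2.
\]
For an index $m=m_q$ of an active piece, \eqref{eq:tY} gives
\[
\langle\nabla t_m,\xi\rangle=\sum_{i\ge m}\frac{p_i^2}{t_mt_i}\ge1-\frac{\kappa^2}{t_m^2}\ge0.
\]
For the $S$ indices $q\ge2$, we have $t_{m_q}\ge r_1\ge2\kappa$ by \eqref{eq:interlace} and \eqref{eq:double}, so this inner product is at least $3/4$. These indices have weight $2$. Thus $\langle g,\xi\rangle\ge\frac32\kappa S$ and $\|g\|>1$, a contradiction.

Hence $s\ge1$. Since $H_{s-1}\ge H_s$, identity \eqref{eq:diff} gives $r_s\le3r_{s-1}$. Let $m$ be the largest index attaining $G_s$. By the maximality of $s$, every active piece contains a term $q=s$ of weight at least $1$. Its index satisfies $m_s\le m$ and, by \eqref{eq:interlace},
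\[
t_{m_s}\le r_s\le3r_{s-1}\le3t_m.
\]
Therefore $\pi_i\ge\kappa/(3t_m)$ for all $i\ge m$, and
\[
\frac1{20}\ge\|g\|\ge\frac{\kappa\|p_{\ge m}\|}{3t_m}
\ge\frac{\min\{\kappa,\|p_{\ge m}\|\}}{3\sqrt2}.
\]
As $\kappa\ge1$, this gives $\|p_{\ge m}\|\le0.22$ and $\|y_{\ge m}\|\le1/4$.

If $m\le M$, then $p_m<Y$, so \eqref{eq:opt} gives $\partial_mE(y)\le0$. If $m\ge2$, comparing $m$ with $m-1$ in $G_s$ gives $t_{m-1}-t_m\ge\lambda_s\ge8/\kappa$. Then $p_{m-1}^2=t_{m-1}^2-t_m^2\ge16$, so $p_{m-1}\ge4$ and $y_{m-1}\ge7/2$. \qed

\section{Proof of Lemma~\ref{lem:F}}\label{app:F}

In this appendix, $C$ does not depend on $\gamma,\eta,\zeta$ or $C_2$. We take $C_2$ large, and then take $\gamma$, $\eta$ and $\zeta$ small, in this order.

\paragraph{Proof of (F1)}
Write
\[
Q=\tfrac12\|x-Uy\|^2+\Phi,\qquad\Phi=\sum_i\chi_iy_iw_i.
\]
As a function of $(y_i,w_i,\delta)$, each summand of $\Phi$ is homogeneous of degree two. It extends smoothly to $\R^3\setminus\{0\}$, since it vanishes near every point with $y_i=\delta=0$ and $w_i\ne0$. Its Hessian is therefore bounded by $C$, and its gradient by $C\|(y_i,w_i,\delta)\|$. The summand and its gradient vanish unless $i$ belongs to
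\[
B=\{i:\ 400w_i^2<y_i^2+\delta^2\}.
\]
Different summands involve orthogonal variables. With $b=\|y_B\|$, we obtain
\begin{equation}\label{eq:Phi}
\|\nabla^2Q\|\le C,\qquad\|\nabla\Phi\|\le C(b+\zeta),\qquad|\Phi|\le b^2+\zeta^2.
\end{equation}
Since $Q\ge0$, the Hessian bound implies $\|\nabla Q\|^2\le CQ$. Put
\[
\mu=\frac{\kappa}{\sqrt{\kappa^2+2Q}}\le1.
\]
The function $\kappa\sqrt{\kappa^2+2Q}$ has gradient $\mu\nabla Q$, of norm at most $C\kappa$. Its Hessian is $\mu\nabla^2Q-\mu\nabla Q\nabla Q^\top/(\kappa^2+2Q)$, of norm at most $C$.

The summands of $\Psi$ have disjoint supports, and $|w_i|\le\|x^{(i)}\|\le1$ on $\mathcal A_i$. So $|\Psi|\le1$, and the first two derivatives of $\Psi$ are bounded by $C$. The first two derivatives of $\Pi$ are bounded by $C$ and $C/R$, and $R\ge\kappa$. The chain rule now gives both Lipschitz claims. Finally, $h_0$ is coercive and $d_U\ge\kappa^2-1=d_U(0)-1$. Together with (E1), this proves the rest of (F1).

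\paragraph{Proof of (F2)}
Assume $\|\nabla F_U(y,x)\|\le\zeta$.

\emph{Step 1: $\|x\|<R$.}
We have $\|\nabla h_0\|\le C_1\kappa+1$. Hence $\|x\|\le R+C_1\kappa+1<2R$, so $\Pi$ is the identity near $x$. By (E1), $\|y\|\le CY\sqrt M$. Suppose that $\|x\|\ge R$. Then $\|y\|+\kappa+1\le C\|x\|/C_2$. For large $C_2$, \eqref{eq:Phi} and \eqref{eq:Qrange} give $\|\nabla_xQ-x\|\le\|x\|/2$ and $\mu\ge\kappa/(2\|x\|)$. Thus
\[
\langle\nabla_xF_U,x/\|x\|\rangle\ge\kappa/4-C\eta>\zeta,
\]
a contradiction. With $e=x-Uy$, we therefore have
\begin{equation}\label{eq:grads}
\nabla_yF_U=\nabla E+\mu(-U^\top e+\nabla_y\Phi),\qquad
\nabla_xF_U=\mu(e+\nabla_x\Phi)-\eta\nabla\Psi.
\end{equation}

\emph{Step 2: $b$ and $e$ are small.}
For $i\in B$, differentiating \eqref{eq:Q} and using $|\chi'|\le2$ gives
\[
|\partial_{y_i}Q-y_i|\le5|w_i|\le\tfrac14(|y_i|+\delta).
\]
By (E2) and $\delta\sqrt M=\zeta$,
\[
\zeta b\ge\sum_{i\in B}y_i\,\partial_{y_i}F_U
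\ge\mu\bigl(\tfrac34b^2-\tfrac14\zeta b\bigr)-96\gamma b\min\{\kappa,b\}.
\]
Consequently,
\begin{equation}\label{eq:mub}
\mu b\le128\gamma\min\{\kappa,b\}+2\zeta.
\end{equation}
The second equation of \eqref{eq:grads} and \eqref{eq:Phi} give $\mu\|e\|\le C(\mu b+\eta)$. For small $\gamma$ and $\eta$, it follows that
\[
\mu\sqrt{2Q}\le\mu\|e\|+\sqrt2\,\mu(b+\zeta)\le C(\gamma\kappa+\eta)\le\kappa/2.
\]
Since $\mu^2(\kappa^2+2Q)=\kappa^2$, we get $\mu\ge3/4$. For $\gamma\le1/256$, inequality \eqref{eq:mub} now yields $b\le8\zeta$. Hence $\|\nabla\Phi\|\le C\zeta$ and $\|e\|\le C\eta\le1/8$.

\emph{Step 3: the chain is complete.}
Add $U^\top$ times the second equation of \eqref{eq:grads} to the first. The terms in $e$ cancel, leaving
\begin{equation}\label{eq:balance}
\|\nabla E(y)-\eta U^\top\nabla\Psi(x)\|\le C\zeta.
\end{equation}
In particular, $\|\nabla E(y)\|\le C\eta\le\gamma/20$. Let $m$ be the index from (E3). Since $\|e\|\le1/8$, we have $\|x^{(m)}\|\le3/8$ and $w_{m-1}\ge3$.

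If $m\le M$, then $\Psi=w_m$ in a neighborhood of $x$. The $m$th coordinate of the vector in \eqref{eq:balance} is then $\partial_mE(y)-\eta\le-\eta$. This is impossible once $C\zeta<\eta$. Thus $m=M+1$, and $\langle u_M,\Pi(x)\rangle=w_M\ge3$. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

We use concentration on the sphere \cite[Theorem~5.1.4]{Ver}: if $u$ is uniform on the unit sphere of $\R^n$ and $\phi$ is $1$-Lipschitz, then
\begin{equation}\label{eq:conc}
\mathbb P\bigl(|\phi(u)-\mathbb E\phi(u)|\ge t\bigr)\le2e^{-cnt^2}\qquad(t\ge0).
\end{equation}
Fix the seed of the algorithm, and regard its output as one more value call. For a call at $(y,x)$, the symbols $w_i$ and $x^{(i)}$ now refer to the point $\Pi(x)$.

\paragraph{A Simulated Run}
Let $F_k$ be obtained from $F_U$ by deleting the summands $i>k$ in \eqref{eq:Q} and \eqref{eq:Psi}. The truncated $Q$ is still nonnegative, so $F_k$ is well defined. It depends only on $u_1,\dots,u_k$, and its value at a given point depends on $u_k$ only through $w_k$.

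Divide the calls into stages. A stage ends with its first gradient call or with its $J$th call, whichever comes first. In the simulated run, the calls of stage $k$ are answered by $F_k$, and the algorithm is stopped with output $0$ if it tries to exceed a budget. Every stage before the last contains a gradient call or $J$ value calls. There are thus at most $K+N/J+1\le M-1$ stages.

Say that a call in stage $k$ is \emph{good} if
\[
\text{(i)}\ \ |w_j|<\delta/40\ \text{ for all }j>k,
\qquad\text{and}\qquad
\text{(ii)}\ \ \Pi(x)\notin\mathcal A_{k+1}.
\]
Near a good call, $\chi_j=1$ for all $j>k$, and the summands $i>k$ of $\Psi$ vanish. So $F_k=F_U$ in a neighborhood of the call. If all simulated calls are good, then by induction the simulated and true runs coincide, and the output has $|w_M|<\delta/40<3$. It remains to bound the probability that some simulated call is not good.

\paragraph{Failure of (i)}
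The calls of stage $k$ are determined by $u_1,\dots,u_k$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $D/2$. We have $\|\Pi(x)\|\le4R$, and there are at most $JM$ calls. By \eqref{eq:conc} and a union bound, (i) fails with probability at most $2JM^2\exp(-cD\delta^2/R^2)$.

\paragraph{Failure of (ii)}
Condition on $u_1,\dots,u_{k-1}$, which determine the earlier stages. Then $u_k$ is uniform on the unit sphere of their orthogonal complement $V$, and $\dim V\ge D/2\ge4J$. Every call of stage $k$ except possibly the last is a value call. Its reply is a function of $w_k=\langle u_k,x^{(k)}\rangle$.

Apply Gram--Schmidt to the successive vectors $x^{(k)}\in V$ of this stage. Whenever no new direction appears, or the stage has ended, append a new orthonormal vector by a fixed measurable rule. This gives orthonormal $e_1,\dots,e_J\in V$ whose span contains all these vectors $x^{(k)}$. Each $e_t$ is determined by the numbers $\langle u_k,e_{t'}\rangle$ with $t'<t$.

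By induction and rotation invariance, given the first $t$ of these numbers, the component of $u_k$ orthogonal to $e_1,\dots,e_t$ has a uniformly distributed direction. Hence $(\langle u_k,e_t\rangle)_{t\le J}$ has the law of the first $J$ coordinates of a uniform unit vector in $V$. Its expected norm is at most $\sqrt{J/\dim V}\le1/2$.

If a call of stage $k$ violates (ii), then $w_k\ge2$ and $\|x^{(k)}\|^2\le w_k^2+1\le\frac54w_k^2$. The projection of $u_k$ onto the span of $e_1,\dots,e_J$ then has norm at least $2/\sqrt5$. By \eqref{eq:conc}, this has probability at most $2e^{-cD}$. Summing over the stages, adding the bound for (i), and using $\delta\le R$ proves the lemma. \qed

\end{document}
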